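# Fixed Points of Silhouette-Weighted $k$-means Can Be Absent or PPAD-Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-Sil is a variant of $k$-means that gives each point the weight $\exp(\tau s)$, where $s$ is a centroid-based silhouette score and $\tau$ is a temperature. Semoglou, Likas and Pavlopoulos proved that it converges locally when the clusters are well separated and the temperature is small. We show how much is lost when either hypothesis is removed.

Without separation, for each fixed $k\ge4$, the temperature up to which a fixed point is guaranteed on $n$ points is $\Theta(1/n)$. The matching example is planar, uses repeated points, and has no fixed point at all. A variant with distinct points and more clusters violates separation on only an arbitrarily small fraction of each cluster. On it, the adaptive algorithm, started near the cluster centers, never meets its stopping criterion.

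With cluster centers at least $\Gamma\ge5$ radii apart, a fixed point with the correct partition always exists. For every fixed $\tau>\Gamma$, finding one up to a small constant residual is PPAD-complete when $k$ and the dimension are part of the input. For $\tau\le\Gamma-4$, the known contraction argument finds it at a linear rate.

## 1 Introduction

Lloyd's algorithm [2] decreases the within-cluster sum of squares, so it has fixed points and reaches one [3]. K-Sil, introduced by Semoglou, Likas and Pavlopoulos [1], replaces each cluster mean by a softmax-weighted mean that favors confidently assigned points. A point's weight depends on its distances to its own centroid and to the nearest competing centroid. The update comes with no objective function, so the intended output is specified only by a fixed-point equation.

The convergence theorem of [1] has two main hypotheses. Each cluster must lie in a ball of radius $r$, with centers at least $5r$ apart, and the temperature must stay below a bound that is at most $9/5$. The algorithm nevertheless converged in every experiment reported there. One might therefore hope that a better analysis, damping, or a different solver would remove the hypotheses. This leads to our question:

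*When does the K-Sil fixed-point equation have a solution, and when can any algorithm find one?*

We first drop separation. A fixed point exists on every data set of $n$ points, at least $k$ of them distinct, when $\tau\le1/(4n+3)$ (Theorem 1). For fixed $k\ge4$ this is optimal up to a constant factor. For each $\tau$ in a bounded range, we construct $O(1/\tau)$ points in the plane, some repeated, with no fixed point (Theorem 2). This covers the default values $\tau=1$ and $\tau=2$. By combining copies of this example, we make the adaptive algorithm run forever from every start near the centers of an almost perfectly separated data set (Theorem 3).

We then keep separation and raise the temperature. Fixed points with the correct partition now exist. However, once $\tau$ exceeds the separation ratio, approximating one is PPAD-complete for unbounded $k$ and dimension (Theorem 4). Unless PPAD has polynomial-time algorithms, no efficient method extends the temperature range of the contraction argument in [1] by more than $4$, however large the separation.

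## 2 Related work

**Convergence of centroid methods.**
The closest work is [1]. We know of no published strengthening of its theorem and no published lower bound for K-Sil. Mean shift also iterates a weighted mean, but its weights depend on a single center, and its analysis rests on an ascent function [4]. Recent counterexamples for $k$-means [5] and for e-means [6] concern the quality of the solution reached, whereas ours concern whether there is a solution. Theorem 1 uses Hartigan's single-point optimality condition [7]. Telgarsky and Vattani [8] observed that this condition leaves a gap between clusters.

**Lower bounds for $k$-means.**
Lloyd's algorithm can take exponentially many steps in the plane [9], and computing its output is PSPACE-complete [10]. Finding a $k$-means partition that is optimal under single-point moves is PLS-complete [11]. In these results the difficulty lies in the partition. In Theorem 4 the partition is known and never changes, and Lloyd's algorithm finishes in one step. Our planar example steers centroids with points of high multiplicity, as in [9]. Its cyclic structure is that of the game of matching pennies.

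**Fixed-point complexity.**
Finding an approximate Brouwer fixed point of an efficiently evaluable Lipschitz map lies in PPAD [12, 13]. We reduce from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [14]. The reduction amplifies weak signals through the cube-root response of $u=\tanh(u+h)$, familiar from the critical Curie–Weiss model.

## 3 Methodology

### 3.1 Data and notation

A data set is a list $x_1,\dots,x_n\in\mathbb R^d$, possibly with repetitions. Given centroids $\mu=(\mu_1,\dots,\mu_k)$ with $k\ge2$, a labeling $c$ is *admissible* if it assigns each point to a nearest centroid, gives equal points equal labels, and leaves no cluster $C_j$ empty. Following [1], put
$$a_i=\|x_i-\mu_{c(i)}\|,\qquad b_i=\min_{j\ne c(i)}\|x_i-\mu_j\|,\qquad s_i=1-\frac{a_i}{b_i}\in[0,1],$$
with $s_i=0$ if $b_i=0$. We call a centroid attaining $b_i$ the *rival* of $x_i$. The update is
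$$H_j(\mu,\tau)=\frac{\sum_{i\in C_j}e^{\tau s_i}x_i}{\sum_{i\in C_j}e^{\tau s_i}}.$$

Write $\|\mu\|_{\infty,2}=\max_j\|\mu_j\|$. The *residual* of $\mu$ under a labeling is $\|H(\mu,\tau)-\mu\|_{\infty,2}$. A *fixed point* has residual zero under some admissible labeling. Scaling the data and centroids scales the residual by the same factor.

### 3.2 Temperature and stopping criterion

Let $S(\mu)$ be the average over clusters of the mean score in each cluster. The algorithm of [1] has parameters $\tau_0\ge\tau_{\min}>0$ and $\eta,\varepsilon,\mathrm{tol}>0$. With $h_t=1-S(\mu_t)+\varepsilon$ and $h_{-1}=h_0$, it sets
$$\tau_{t+1}=\operatorname{clip}_{[\tau_{\min},\tau_{\max}(t)]}\Big(\tau_t\,e^{\eta\max\{-1,\;1-h_t/h_{t-1}\}}\Big),\qquad \mu_{t+1}=H(\mu_t,\tau_{t+1}).\tag{1}$$
Here $\tau_{\max}(t)=2m\log m/(m-1)$, where $m$ is the largest cluster size. Clusters with fewer than three points are re-seeded. The stopping criterion is that the average centroid movement falls below $\mathrm{tol}$. We disregard the cap on the number of iterations.

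### 3.3 A planar construction

Fix $T>0$ and $\tau\in(0,T]$. Let $K$ be a large integer and $N\ge1$ an integer. The data set has three parts.

- **Anchors:** $z_1=(0,0)$, $z_2=(-18,0)$, $z_3=(16,-12)$ and $z_4=(16,12)$, with $K^jN$ copies of $z_j$.
- **Sensors:** $v_1=(-1,-8)$ and $v_3=(12,-9)$, with $N$ copies each.
- **Two chains:** the points $(-9+y_i,0)$ and $(16,y_i')$ for $-N\le i\le N$, with one copy each. The offsets $y_i,y_i'\in[-1,1]$ are chosen in §4.1.

The table lists distances to the anchors, rounded to two decimals.

| Point | Nearest | Second nearest | All others |
|---|---|---|---|
| $z_1$ | $z_1$: $0$ | $z_2$: $18$ | $\ge20$ |
| $z_2$ | $z_2$: $0$ | $z_1$: $18$ | $\ge36$ |
| $z_3$, $z_4$ | itself: $0$ | $z_1$: $20$ | $\ge24$ |
| $v_1$ | $z_1$: $8.06$ | $z_3$: $17.46$ | $\ge18.7$ |
| $v_3$ | $z_3$: $5$ | $z_1$: $15$ | $\ge21$ |
| first chain | $z_1$ or $z_2$ | the other: $\le10$ | $\ge26$ |
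| second chain | $z_3$ or $z_4$ | the other: $\le13$ | $\ge16$ |

Let $k=4$ and $U_0=\{\mu:\|\mu-z\|_{\infty,2}\le1/4\}$. On $U_0$, the same order holds with $\mu_j$ in place of $z_j$. Only chain points can change labels there.

The sensors make the two boundaries chase each other. Raising the boundary on the second chain pushes the first boundary to the right. Moving the first boundary to the right pushes the second one down.

### 3.4 A separated construction

A *cubic circuit* has a finite set $V$ of variables. Each $v\in V$ has two inputs $\pi(v,+),\pi(v,-)\in V\setminus\{v\}$, possibly equal, a sign $\chi_v=\pm1$, and a bias $\theta_v\in\{0,\pm\frac25,-\frac12\}$. Its equations are
$$Y_v^3=\frac{\chi_v}{2}\big(Y_{\pi(v,+)}+Y_{\pi(v,-)}\big)+\theta_v.\tag{2}$$

Fix $\tau>5$. Choose $\lambda>2$ and $\nu=1/(8\lambda)$ so that $6\lambda^2+\frac12+2\nu^2=\tau^2$. A *relay* is a pair $R=(v,\sigma)$ with $\sigma=\pm1$, and we write $\pi=\pi(v,\sigma)$ for its input. Take orthonormal vectors $g_v,e_v$ for the variables and $f_R$ for the relays, and define
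$$z_v=2\lambda g_v,\qquad z_R=(\lambda-\nu)g_v+(\lambda+\nu)g_\pi+2\lambda f_R+\sigma e_v,$$
$$h_R=\sigma(e_v+\chi_ve_\pi)-\frac{f_R}{2\lambda}.$$
All the $h_R$ have the same length $D$. For small $\delta>0$, put
$$\zeta=\big(3D\delta^3/\tau^4\big)^{1/2},\qquad t_R=-\sigma\tau^2\zeta^3\theta_v/3.$$
Variable $v$ is represented by the two-point cluster $z_v\pm e_v$. Relay $R$ is represented by the two-point cluster $z_R+(t_R\pm\delta)h_R$.

## 4 Theoretical Analysis

We recall the setting of [1], with a general separation ratio $\Gamma\ge5$, and then state our lemmas and theorems. All proofs are in Appendix A.

**A.1($\Gamma$) (Separation).** There are centers $\mu_\star$ and a radius $r>0$ such that every cluster is nonempty and lies within distance $r$ of its center, and distinct centers are at least $\Gamma r$ apart.

**A.2 (Bounded temperature).** Along the run, $\tau_t\in[\tau_{\min},\bar\tau]$, $h_t<2h_{t-1}$, and $h_t\ge\alpha>0$.

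Let $U=\{\mu:\|\mu-\mu_\star\|_{\infty,2}\le r\}$. Theorem 1 of [1] states that (1) converges from every $\mu_0\in U$ under A.1(5) and A.2, provided that
$$\tfrac59\,\bar\tau\,\big(1+(e^\eta-1)/\alpha\big)<1.\tag{3}$$

We also use the lemmas behind that theorem. Under A.1($\Gamma$), the labels are constant on $U$, the map $H(\cdot,\tau)$ sends $U$ into itself, and
$$\|H(\mu,\tau)-H(\mu',\tau')\|_{\infty,2}\le\frac{\tau\,\Gamma}{(\Gamma-2)^2}\|\mu-\mu'\|_{\infty,2}+r|\tau-\tau'|.\tag{4}$$
This is [1, L.1–L.4], with the bound $b_i\ge3r$ replaced by $b_i\ge(\Gamma-2)r$.

### 4.1 Existence of fixed points

**Theorem 1 (Existence without separation).** Suppose the data contain at least $k$ distinct points. Let $m$ be the largest cluster size in an optimal $k$-means partition. If $0\le\tau\le1/(4m+7)$, then K-Sil has a fixed point with this partition. The iteration $\mu\mapsto H(\mu,\tau)$, started at the optimal means, converges to it with contraction factor at most $4\tau$.

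For the converse we use §3.3. In statements about that construction, $K$ is sufficiently large in terms of $T$, and $O(\cdot)$ constants depend only on $T$.

**L.1 (One centroid per anchor).** If $\mu$ has residual at most $1/8$ under an admissible labeling, then $\mu\in U_0$ after renumbering the centroids.

To choose the offsets, we prescribe the chain labels and allow them to be fractional. Put $\bar N=N+\frac12$ and $\phi(t)=\min\{1,\max\{0,t+\frac12\}\}$. Given $p,q\in[-\bar N,\bar N]$:

- Point $i$ of the first chain gives the share $\phi(p-i)$ to cluster 2 and the rest to cluster 1.
- Point $i$ of the second chain gives the share $\phi(q-i)$ to cluster 3 and the rest to cluster 4.

The prescribed rival of a share is the other cluster of its pair. Anchors and sensors have the clusters and rivals in the table. For a point $x$ in cluster $j$ with rival $\ell$, let $\omega=\exp(-\tau\|x-\mu_j\|/\|x-\mu_\ell\|)$, and set
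$$\Phi_j(\mu)=\frac1N\sum_x(\text{share of $x$ in cluster }j)\;\omega\,(x-\mu_j).$$
Half-integers $p,q\in\mathbb Z+\frac12$ give ordinary labelings. If such a labeling is admissible for $\mu\in U_0$, then $H(\mu,\tau)=\mu$ is equivalent to $\Phi(\mu)=0$.

**L.2 (Equilibrium for prescribed labels).** The map $\Phi$ has a unique zero $\mu(p,q)$ in $U_0$. It depends continuously on $p$, $q$ and the offsets, and $\|\mu_j(p,q)-z_j\|=O(K^{-j})$.

Define $\beta_1(p,q)$ by requiring $(-9+\beta_1,0)$ to be equidistant from $\mu_1(p,q)$ and $\mu_2(p,q)$. Define $\beta_2(p,q)$ by requiring $(16,\beta_2)$ to be equidistant from $\mu_3(p,q)$ and $\mu_4(p,q)$. Both are $O(1/K)$ and continuous in the offsets. Brouwer's theorem on the cube of offsets therefore gives a choice with
$$y_i=\beta_1\big(i-\tfrac12\operatorname{sgn}i,\;0\big),\qquad y_i'=\beta_2\big(0,\;i-\tfrac12\operatorname{sgn}i\big)\qquad(|i|\le N),\tag{5}$$
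where $\operatorname{sgn}0=0$. We fix this choice. In particular, all offsets are $O(1/K)$.

**L.3 (Opposite couplings).** There is $\kappa>0$, depending only on $T$ and $K$, such that
$$0<\partial_p\beta_1\le\frac1N,\qquad 0<\partial_q\beta_2\le\frac1N,\qquad \partial_q\beta_1\ge\frac{\kappa\tau}{N},\qquad \partial_p\beta_2\le-\frac{\kappa\tau}{N}.$$
Each derivative exists whenever the variable being differentiated is not a half-integer.

**L.4 (No consistent labels).** If $N=\lceil1/(\kappa\tau)\rceil$, then $U_0$ contains no fixed point, however ties are broken.

**Theorem 2 (No fixed point).** For every $T>0$ there is a constant $C_T$ with the following property. For each $\tau\in(0,T]$ and $k\ge4$, there is a planar data set, with repetitions, on which K-Sil with $k$ clusters has no fixed point at temperature $\tau$. It has at most $C_T/\tau+k$ points, at least $k$ of them distinct. Moreover, the residual is bounded away from zero over all $\mu$ and all admissible labelings.

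Let $\tau_k^*(n)$ be the supremum of those $t$ such that every data set of at most $n$ points, at least $k$ of them distinct, has a fixed point at every temperature in $[0,t]$. Since $m\le n-1$, Theorems 1 and 2 give
$$\frac1{4n+3}\;\le\;\tau_k^*(n)\;\le\;\frac{C_1}{n-k}\qquad(k\ge4,\ n\ge k+C_1).$$

The example is tuned to one temperature. The next theorem shows that adapting the temperature does not restore local convergence.

**Theorem 3 (The adaptive algorithm need not stop).** Fix any parameters as in §3.2, any $\Gamma\ge5$, and any $\psi>0$. There are a planar data set of distinct points, a number $k$ of clusters, centers $\mu_\star$ and a radius $r$ such that:

1. The centers are at least $\Gamma r$ apart, and all but a fraction $\psi$ of each cluster lies within distance $r$ of its center.
2. From every $\mu_0\in U$, the run (1) stays in $U$, never re-seeds, and satisfies A.2 with $\bar\tau=2^\eta\tau_0$ and $\alpha=\varepsilon$.
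3. The average centroid movement exceeds $\mathrm{tol}$ at every step of every such run.

For small $\tau_0$, condition (3) holds as well. Thus the convergence theorem of [1] becomes false if any fixed positive fraction of each cluster is exempted from A.1.

### 4.2 Computational complexity

Under A.1($\Gamma$), Brouwer's theorem gives a fixed point in $U$ at every temperature. By (4), plain iteration finds it at a linear rate when $\tau<\Gamma-4+4/\Gamma$. We now turn to $\tau>\Gamma$.

**L.5 (Cubic circuits are hard).** It is PPAD-hard to find $Y\in\mathbb Q^V$ satisfying all equations (2) of a given cubic circuit with error at most $0.01$.

**L.6 (K-Sil simulates cubic circuits).** Fix $\tau>\Gamma$ and $r\in(1,\tau/\Gamma)$. Take the data of §3.4, and let $\mu_\star$ be within $\delta^6$ of the cluster means. For small $\delta$, A.1($\Gamma$) holds. If $\mu\in U$ has residual $O(\delta^6)$, then $Y_v=\langle\mu_v,e_v\rangle/\zeta$ satisfies (2) with error $O(\delta^{1/2})$. All constants are independent of the circuit.

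**Theorem 4 (PPAD-completeness under separation).** Fix a rational $\Gamma\ge5$ and a compact interval $I\subset(\Gamma,\infty)$ with rational endpoints, possibly a single point. There is a constant $\rho>0$ for which the following problem is PPAD-complete:

> Given rational data, centers $\mu_\star$ and a radius $r$ satisfying A.1($\Gamma$), with $k$ and $d$ part of the input, find $\tau\in I$ and $\mu\in U$ with $\|H(\mu,\tau)-\mu\|_{\infty,2}\le\rho r$.

Hardness holds even if each cluster has two points and $\mu_\star$ lists the cluster means.

Repeating all points equally often does not change $H$. The hard instances can therefore be made to satisfy the minimum cluster size of §3.2 and to have $\tau_{\max}\ge\max I$.

## 5 Conclusion

Both main hypotheses of the K-Sil convergence theorem guard against failures of the fixed-point equation itself. Without separation, for fixed $k\ge4$ and with repeated points allowed, solutions are guaranteed only up to temperature $\Theta(1/n)$. With separation ratio $\Gamma$ and unbounded $k$ and dimension, finding an approximate solution near the centers passes from easy to PPAD-complete between temperatures $\Gamma-4$ and $\Gamma$.

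These are worst-case results with unoptimized constants, and they do not conflict with the experiments in [1]. In particular, Theorem 4 needs temperatures above the default initial values. We do not settle whether Theorem 2 holds for $k=2,3$ or for distinct points, whether Theorem 3 holds for all initializations, or whether Theorem 4 holds in fixed dimension.

## Appendix A. Theoretical results

### Proof of Theorem 1 (Existence without separation)

Let $\bar x_j$ and $n_j$ be the means and sizes of the optimal clusters. The means are distinct. Otherwise we could merge two clusters at no cost and then split a cluster containing two distinct points, which lowers the cost. Put
$$D_j=\min_{\ell\ne j}\|\bar x_j-\bar x_\ell\|,\qquad \theta=\frac1{4m+3},\qquad W=\{\mu:\|\mu_j-\bar x_j\|\le\theta D_j\ \text{for all }j\}.$$

*(i) Labels are constant on $W$.* Let $x$ belong to cluster $j$, let $\ell\ne j$, and put $a=\|x-\bar x_j\|$ and $b=\|x-\bar x_\ell\|$. If $n_j\ge2$, moving $x$ to cluster $\ell$ cannot lower the cost, so
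$$\frac{n_j}{n_j-1}a^2\le\frac{n_\ell}{n_\ell+1}b^2.$$
Hence $a^2\le\frac{m-1}{m+1}b^2\le\big(\frac m{m+1}\big)^2b^2$. This also holds if $n_j=1$, when $a=0$. It follows that
$$b-a\ge\frac{a+b}{2m+1}\ge\frac{\|\bar x_j-\bar x_\ell\|}{2m+1}>\theta(D_j+D_\ell).$$
So $x$ is strictly nearer to $\mu_j$ than to $\mu_\ell$ for all $\mu\in W$.

*(ii) $H$ maps $W$ into itself.* Let $\mu\in W$ and $i\in C_j$, and let $\ell$ attain $D_j$. Then $D_\ell\le D_j$, and
$$s_ia_i\le b_i-a_i\le\|\mu_j-\mu_\ell\|\le(1+2\theta)D_j.$$
Thus $s_i\|x_i-\bar x_j\|\le(1+3\theta)D_j$. Since $e^{\tau s_i}-1\le(e^\tau-1)s_i$,
$$\|H_j-\bar x_j\|=\frac{\big\|\sum_{i\in C_j}(e^{\tau s_i}-1)(x_i-\bar x_j)\big\|}{\sum_{i\in C_j}e^{\tau s_i}}\le(e^\tau-1)(1+3\theta)D_j.$$
This is at most $\theta D_j$, because $e^\tau-1\le\frac\tau{1-\tau}\le\frac1{4m+6}=\frac\theta{1+3\theta}$.

*(iii) $H$ contracts on $W$.* We have $2b_i\ge a_i+b_i\ge(1-2\theta)D_j$ and $\theta\le1/7$. By (ii),
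$$\|x_i-H_j\|\le a_i+2\theta D_j\le2b_i.$$
Along a segment in $W$ traversed at unit speed in $\|\cdot\|_{\infty,2}$, we have $|\dot s_i|\le1/b_i+a_i/b_i^2\le2/b_i$ almost everywhere. With $p_i$ the normalized weights,
$$\dot H_j=\tau\sum_{i\in C_j}p_i\,\dot s_i\,(x_i-H_j).$$
Hence $\|\dot H_j\|\le4\tau<1$, and Banach's theorem applies. ∎

### Proof of L.1 (One centroid per anchor)

There are at most $8N$ non-anchor points, each of norm at most $\sqrt{257}$. All weights lie in $[1,e^T]$.

If $z_j$ is the heaviest anchor in a cluster, the cluster's weighted mean is within $O(1/K)\le1/8$ of $z_j$. Its centroid is therefore within $1/4$ of $z_j$. A cluster with no anchor has a centroid of norm at most $\sqrt{257}+1/8<17$.

Suppose two different anchors share a cluster. Then some cluster has no anchor, so $z_1=0$ is within $17$ of a centroid. Thus $z_1$ does not share a cluster with a heavier anchor, whose centroid would be at least $17.75$ away. Its own centroid is then within $1/4$ of the origin.

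So two of $z_2,z_3,z_4$ share a cluster. The lighter one is at least $23.75$ from its own centroid and at most $20.25$ from the centroid near the origin. This contradicts admissibility. Each cluster therefore contains exactly one anchor. ∎

### Proof of L.2 (Equilibrium for prescribed labels)

Let $\omega_j$ be the value of $\omega$ at the anchor $z_j$. Let $A_j$ and $W_j$ be the sums of $\text{share}\cdot\omega\,(x-z_j)/N$ and $\text{share}\cdot\omega/N$ over the non-anchor points. Then $\Phi_j=0$ is equivalent to
$$\mu_j=z_j+\frac{A_j(\mu)}{K^j\omega_j(\mu)+W_j(\mu)}.$$
On $U_0$, the functions $A_j,W_j,\omega_j$ and their Lipschitz constants are $O(1)$. Also $\omega_j\ge e^{-T}$ and $W_j\ge0$. The fraction and its Lipschitz constant are therefore $O(K^{-j})$.

For large $K$, the right-hand side is a uniform contraction of $U_0$ that depends continuously on $p$, $q$ and the offsets. All claims follow. ∎

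### Proof of L.3 (Opposite couplings)

*(i) The Jacobian.* For a point $x$ in cluster $j$ with rival $\ell$, put $a=\|x-\mu_j\|$ and $b=\|x-\mu_\ell\|$. The derivatives of $\omega\,(x-\mu_j)$ with respect to $\mu_j$ and $\mu_\ell$ are
$$-\omega\,\mathrm{Id}+\frac{\tau\omega}{ab}(x-\mu_j)(x-\mu_j)^{\top}\qquad\text{and}\qquad\frac{\tau\omega a}{b^3}(x-\mu_j)(\mu_\ell-x)^{\top}.$$
Both extend continuously to $a=0$, so $\Phi$ is $C^1$ in $\mu$.

At $\mu(p,q)$, anchor $j$ has $a=O(K^{-j})$. Its copies contribute $-K^j\mathrm{Id}+O(1)$ to the diagonal block and $O(\tau K^{-j})$ to the block of its rival. Hence
$$\partial\Phi_j/\partial\mu_\ell=-\mathbf 1_{j=\ell}\,K^j\,\mathrm{Id}+E_{j\ell},\qquad E_{j\ell}=O(1).$$
By the table in §3.3, only three blocks connect $\{1,2\}$ with $\{3,4\}$:
$$E_{13}=\tau\big[\gamma_1(v_1-z_1)(z_3-v_1)^\top+O(1/K)\big],$$
$$E_{31}=\tau\big[\gamma_3(v_3-z_3)(z_1-v_3)^\top+O(1/K)\big],\qquad E_{41}=O(\tau K^{-4}).$$
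Here $\gamma_j$ is the value of $\omega a/b^3$ for $v_j$ at $\mu=z$. It is bounded below by a positive constant depending only on $T$.

The four vectors are $(-1,-8)$, $(17,-4)$, $(-4,3)$ and $(-12,9)$. With $e_1,e_2$ the standard basis,
$$e_1^\top E_{13}e_2=\tau\big(4\gamma_1+O(1/K)\big),\qquad e_2^\top E_{31}e_1=\tau\big(-36\gamma_3+O(1/K)\big).\tag{6}$$

The Jacobian is invertible for large $K$, and $\Phi$ is affine in each of $p,q$ between consecutive half-integers. Let a dot denote $N\partial_p$ or $N\partial_q$, and let $F_j$ be the corresponding derivative of $\Phi_j$ at fixed $\mu$. The implicit function theorem gives
$$K^j\dot\mu_j=F_j+\sum_\ell E_{j\ell}\,\dot\mu_\ell.\tag{7}$$
Differentiating the equidistance conditions gives
$$\begin{aligned}\dot\beta_1&=\tfrac12\langle e_1,\dot\mu_1+\dot\mu_2\rangle+O\big((\|\dot\mu_1\|+\|\dot\mu_2\|)/K\big),\\ \dot\beta_2&=\tfrac12\langle e_2,\dot\mu_3+\dot\mu_4\rangle+O\big((\|\dot\mu_3\|+\|\dot\mu_4\|)/K\big).\end{aligned}\tag{8}$$
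Since the offsets are $O(1/K)$, every chain share has $\omega=e^{-\tau}+O(1/K)$.

*(ii) Derivatives in $p$.* Exactly one point is being transferred from cluster 1 to cluster 2. So $F_1$ and $F_2$ are both $9e^{-\tau}e_1+O(1/K)$, and $F_3=F_4=0$. Equation (7) first gives $\|\dot\mu\|_{\infty,2}=O(1/K)$, and then
$$\dot\mu_1=K^{-1}\big(9e^{-\tau}e_1+O(1/K)\big),\qquad\dot\mu_2=O(K^{-2}).$$
Rows 3 and 4 of (7) give $\|\dot\mu_3\|+\|\dot\mu_4\|=O(\tau K^{-4})$. Substituting this bound back into those rows,
$$\dot\mu_3=K^{-3}E_{31}\dot\mu_1+O(\tau K^{-7}),\qquad\dot\mu_4=O(\tau K^{-8}).$$
By (6) and (8),
$$N\partial_p\beta_1=K^{-1}\big(\tfrac92e^{-\tau}+O(1/K)\big),\qquad N\partial_p\beta_2=\tau K^{-4}\big(-162\gamma_3e^{-\tau}+O(1/K)\big).$$

*(iii) Derivatives in $q$.* Now $F_3$ and $F_4$ are both $12e^{-\tau}e_2+O(1/K)$, and $F_1=F_2=0$. Equation (7) gives $\|\dot\mu\|_{\infty,2}=O(K^{-3})$, and then
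$$\dot\mu_3=K^{-3}\big(12e^{-\tau}e_2+O(1/K)\big),\qquad\dot\mu_4=O(K^{-4}).$$
Rows 1 and 2 give $\|\dot\mu_1\|+\|\dot\mu_2\|=O(\tau K^{-4})$, and hence
$$\dot\mu_1=K^{-1}E_{13}\dot\mu_3+O(\tau K^{-5}),\qquad\dot\mu_2=O(\tau K^{-6}).$$
Therefore
$$N\partial_q\beta_2=K^{-3}\big(6e^{-\tau}+O(1/K)\big),\qquad N\partial_q\beta_1=\tau K^{-4}\big(24\gamma_1e^{-\tau}+O(1/K)\big).$$

Taking $K$ large in terms of $T$ proves all four inequalities, with $\kappa$ independent of $\tau$ and $N$. ∎

### Proof of L.4 (No consistent labels)

By (5) and L.3, both sequences of offsets are strictly increasing. Suppose $\mu\in U_0$ is a fixed point. Its labels cut each chain into an initial and a final segment, so they correspond to half-integers $p,q$. By L.2, $\mu=\mu(p,q)$. The nearest-centroid rule requires
$$y_{p-1/2}\le\beta_1(p,q)\le y_{p+1/2},\qquad y'_{q-1/2}\le\beta_2(p,q)\le y'_{q+1/2},\tag{9}$$
where an inequality is omitted if its index is out of range. Define
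$$G_1=\operatorname{sgn}(p)\big(\beta_1(p,q)-\beta_1(p,0)\big),\qquad G_2=\operatorname{sgn}(q)\big(\beta_2(p,q)-\beta_2(0,q)\big).$$

For $p>0$, equation (5) and L.3 give
$$y_{p-1/2}=\beta_1(\max\{p-1,0\},0)\ge\beta_1(p,0)-1/N.$$
If also $p<\bar N$, then $y_{p+1/2}=\beta_1(p,0)$. The case $p<0$ and the second chain are symmetric. Thus (9) implies:

- $G_1\ge-1/N$, and $G_1\le0$ unless $|p|=\bar N$.
- $G_2\ge-1/N$, and $G_2\le0$ unless $|q|=\bar N$.

Half-integers are nonzero, so $pq\ne0$. Also $\kappa\tau\bar N>1$.

If $pq>0$, then L.3 gives $G_1>0$, which forces $|p|=\bar N$. But then $G_2\le-\kappa\tau\bar N/N<-1/N$.

If $pq<0$, then L.3 gives $G_2>0$, which forces $|q|=\bar N$. But then $G_1\le-\kappa\tau\bar N/N<-1/N$.

Both cases are impossible. ∎

### Proof of Theorem 2 (No fixed point)

Let $k=4$. Fix $K$ in terms of $T$, and take $N$ as in L.4. The number of points is
$$N(K+K^2+K^3+K^4+6)+2\le C_T/\tau$$
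for a suitable $C_T$.

For each of the finitely many labelings, the set of $\mu\in U_0$ for which it is admissible is compact. The residual is continuous on that set, and positive by L.4. Together with L.1, this gives a lower bound $\delta_0\in(0,1/8]$ on the residual for all $\mu$.

To pass from $k$ to $k+1$, add one point at distance $\Lambda$ from the origin. Suppose some $\mu$ has residual below $\delta_0$. The new point carries at least a fraction $e^{-T}/(n+1)$ of the weight of its cluster. The norm of that cluster's centroid therefore tends to infinity with $\Lambda$, uniformly over such $\mu$. The other $k$ centroids are within $1/8$ of the convex hull of the old data.

For large $\Lambda$, the distant centroid is neither nearest nor second nearest to any old point. Deleting it leaves $k$ centroids with residual below $\delta_0$ on the old data, a contradiction. ∎

### Proof of Theorem 3 (The adaptive algorithm need not stop)

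Put $T=2^\eta\tau_0$ and $r=\min\{1/4,\,18/\Gamma,\,\varepsilon\}$. Fix $K$ large in terms of $T,r,\varepsilon,\psi$. For each $\tau\in[\tau_{\min},T]$, let $X_\tau$ be the four-cluster data set of L.4 with this $K$.

*(i) One data set for all temperatures.* On $U_0$, the residual stays bounded away from zero under all sufficiently small perturbations of $\tau$ and of the individual points of $X_\tau$. Otherwise, a convergent subsequence with constant labels would produce a fixed point of $X_\tau$, contrary to L.4.

By compactness, finitely many of the resulting temperature neighborhoods cover $[\tau_{\min},T]$. Place the corresponding data sets far apart in the plane, and let $\mu_\star$ list all their anchors. Perturb the points by less than $r/2$, and within the margins just obtained, so that they become distinct.

For $\mu\in U$, the centroid and rival of every point belong to that point's own copy. The residual is therefore at least some $\delta_1>0$ on all of $U\times[\tau_{\min},T]$.

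*(ii) Invariance.* For $\mu\in U$, each cluster consists of the perturbed copies of one anchor and a fraction $O(1/K)$ of other points, all at distance $O(1)$. For large $K$, this gives assertion 1 and shows that $H(\mu,\tau)\in U$ whenever $\tau\le T$. It also gives
$$1-S(\mu)\le\frac{2r}{17}+O(1/K)<\varepsilon.$$
Every cluster has at least $K$ points. So no re-seeding occurs, and $\tau_{\max}(t)\ge T$.

*(iii) The temperature stays in range.* Suppose $\mu_0,\dots,\mu_t\in U$. Then $h_{-1},\dots,h_t\in[\varepsilon,2\varepsilon)$, so
$$-1<1-h_t/h_{t-1}\le\log(h_{t-1}/h_t).$$
By (1),
$$\tau_{t+1}h_t^\eta\le\max\{\tau_{\min}h_t^\eta,\ \tau_th_{t-1}^\eta\}.$$
Induction gives $\tau_{t+1}h_t^\eta\le\tau_0(2\varepsilon)^\eta$. Hence $\tau_{t+1}\in[\tau_{\min},T]$, and $\mu_{t+1}\in U$ by (ii). This proves assertion 2.

By (i), every step has average movement at least $\delta_1/k$. Scaling the data, the centers and $r$ makes this exceed $\mathrm{tol}$ without changing any score or temperature. ∎

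### Proof of L.5 (Cubic circuits are hard)

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two rules.

- **NOR**, with inputs $u,v$ and output $w$: if both inputs are $0$, then $w$ is $1$. If either input is $1$, then $w$ is $0$.
- **PURIFY**, with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [14, Theorem 2.1].

For each node $w$, introduce variables $w,w'$ and the equation $Y_w^3=Y_{w'}$. For a NOR gate, impose
$$Y_{w'}^3=-\tfrac12(Y_u+Y_v)-\tfrac12.$$
For a PURIFY gate, impose
$$Y_{v'}^3=Y_u+\tfrac25,\qquad Y_{w'}^3=Y_u-\tfrac25.$$
This is a cubic circuit. Given a solution with error at most $0.01$, read $Y_w\ge0.8$ as $1$, read $Y_w\le-0.8$ as $0$, and read anything else as $\bot$.

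The largest absolute value $M$ of a variable satisfies $M^3\le M+0.51$, so $M<1.2$. If the right-hand side for $w'$ is at least $0.3$, then $Y_{w'}\ge0.29^{1/3}>0.66$. Hence $Y_w\ge0.65^{1/3}>0.8$, and $w$ reads $1$. Symmetrically, a right-hand side of at most $-0.3$ makes $w$ read $0$.

At a NOR gate, two inputs reading $0$ give a right-hand side of at least $0.8-0.5=0.3$. One input reading $1$ gives at most $0.2-0.5=-0.3$.

At a PURIFY gate, one of $Y_u\pm0.4$ has absolute value at least $0.4$. If $|Y_u|\ge0.8$, both do, and both have the sign of $Y_u$. All gates are therefore satisfied. ∎

### Proof of L.6 (K-Sil simulates cubic circuits)

*(i) Geometry.* For $R=(v,\sigma)$, let $x_R=z_v+\sigma e_v$, one of the two points of cluster $v$. Then
$$x_R-z_R=(\lambda+\nu)(g_v-g_\pi)-2\lambda f_R,$$
$$z_\pi-z_R=(\lambda-\nu)(g_\pi-g_v)-2\lambda f_R-\sigma e_v.$$
Using $4\lambda\nu=\frac12$, we get $\|x_R-z_R\|=\|z_\pi-z_R\|=\tau$ and $\|z_v-z_R\|^2=\tau^2+1$. Also
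$$\langle x_R-z_R,h_R\rangle=1,\qquad\langle z_\pi-z_R,h_R\rangle=0,\qquad\langle e_\pi,h_R\rangle=\sigma\chi_v.\tag{10}$$

Apart from the pairs $(z_R,z_v)$ and $(z_R,z_\pi)$, any two of the points $z$ have squared distance at least $8\lambda^2>\tau^2+1$. This bound holds in the $g$ and $f$ coordinates alone.

The cluster means are therefore at least $\tau-O(\delta^{9/2})$ apart, and each cluster has radius at most $1$ about its mean. Since $1<r<\tau/\Gamma$, A.1($\Gamma$) holds for small $\delta$.

The squared distance from $x_R$ to $z_{(v,-\sigma)}$ is $\tau^2+4$. Its squared distance to $z_{R'}$ is $\tau^2+1$ for every relay $R'$ with input $v$.

*(ii) Scalar equations.* Replace $\mu$ by $H(\mu,\tau)$. By (4), the residual remains $O(\delta^6)$, and now each centroid lies on the segment joining its two points. Write
$$\mu_v=z_v+u_ve_v,\qquad\mu_R=z_R+\xi_Rh_R,\qquad\xi_R=t_R+\delta u_R,$$
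with $|u_v|,|u_R|\le1$.

For a cluster $y\pm h$ with centroid $y+uh$ and rival distances $b_\pm$, the update is
$$u\mapsto\tanh\left[\frac{\tau\|h\|}{2}\left(\frac{1+u}{b_-}-\frac{1-u}{b_+}\right)\right].\tag{11}$$
Throughout, $b_\pm\ge3$.

*(iii) Relays move little.* For a relay, $\|h\|=\delta D$ and $|b_+-b_-|\le2\delta D$, whatever the rivals are. The residual in $u_R$ is $O(\delta^5)$. So (11) gives $|u_R|\le O(\delta^2)+O(\delta)|u_R|$. Hence $u_R=O(\delta^2)$ and $\xi_R=O(\delta^3)$.

The argument of $\tanh$ is then $O(\delta^2)$, and (11) becomes
$$(1+O(\delta))\,u_R=\frac{\tau\delta D}{2}\left(\frac1{b_-}-\frac1{b_+}\right)+O(\delta^5).\tag{12}$$

*(iv) Variables read their relays.* Variable centroids move only in the $e$ coordinates. By (i) and (iii), the rival of $x_R$ is therefore $\mu_R$. By (10), its distance $b$ satisfies $b^2=\tau^2-2\xi_R+D^2\xi_R^2$, so
$$\tau/b=1+\xi_R/\tau^2+O(\delta^6).$$
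The argument of $\tanh$ in (11) is bounded, so we may invert it and obtain
$$\operatorname{artanh}u_v-u_v=\frac{(1+u_v)\,\xi_{(v,-)}-(1-u_v)\,\xi_{(v,+)}}{2\tau^2}+O(\delta^6).\tag{13}$$
The right-hand side is $O(\delta^3)$, and $|\operatorname{artanh}u-u|\ge|u|^3/3$. Thus $u_v=O(\delta)$, and $Y_v=u_v/\zeta=O(\delta^{-1/2})$.

*(v) Relays read their inputs.* All centroids are now within $O(\delta)$ of the corresponding points $z$. By (i), both points of relay $R$ have rival $\mu_\pi$, at distances $b_\pm=\tau+O(\delta)$. By (10),
$$b_-^2-b_+^2=4\delta\,\langle\mu_\pi-z_R-t_Rh_R,\;h_R\rangle=4\delta\,(\sigma\chi_vu_\pi-t_RD^2).$$
Substitute this into (12), using
$$\frac1{b_-}-\frac1{b_+}=-\frac{b_-^2-b_+^2}{b_-b_+(b_-+b_+)}.$$
Since $\delta^3t_R=O(\delta^6)$, we get
$$\delta u_R=-\frac{D\delta^3}{\tau^2}\,\sigma\chi_vu_\pi\,(1+O(\delta))+O(\delta^6).$$
Now $D\delta^3/\tau^2=\tau^2\zeta^2/3$, and $\zeta^3$ is a constant multiple of $\delta^{9/2}$. With the definition of $t_R$ and the bound $Y_\pi=O(\delta^{-1/2})$, this gives
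$$-\sigma\xi_R=\frac{\tau^2\zeta^3}{3}\Big(\theta_v+\chi_vY_\pi+O(\delta^{1/2})\Big).\tag{14}$$

*(vi) The circuit equation.* The left-hand side of (13) is $\zeta^3Y_v^3/3+O(\delta^5)$. Insert (14) on the right and divide by $\zeta^3/3$. The factors $1\pm u_v$ contribute an error $O(\delta)\cdot O(\delta^{-1/2})$. We obtain
$$Y_v^3=\frac{\chi_v}{2}\big(Y_{\pi(v,+)}+Y_{\pi(v,-)}\big)+\theta_v+O(\delta^{1/2}).$$
The replacement made in (ii) changed each $Y_v$ by $O(\delta^{9/2})$, so the same estimate holds for the original $\mu$. No constant depends on the size or fan-out of the circuit. ∎

### Proof of Theorem 4 (PPAD-completeness under separation)

*(i) Membership.* Fix a rational $\tau\in I$. Compose $H(\cdot,\tau)$ with the blockwise projection from a bounding box onto $U$. By (4), this is a Lipschitz self-map of the box, and it can be evaluated to any prescribed accuracy in polynomial time. Finding an approximate fixed point is therefore in PPAD [12, 13]. Projecting that point to $U$ and rounding inward gives a solution.

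*(ii) Hardness at one temperature.* Fix a rational $r$ with $1<r<(\min I)/\Gamma$, and let $\tau\in I$. Given a cubic circuit, build the data of §3.4. Each point has a bounded number of nonzero coordinates, drawn from a finite set that depends only on $\tau$ and $\delta$. Round each point to a rational point within distance $\delta^6$, and let $\mu_\star$ list the means of the rounded clusters.

For small $\delta$, both the exact and the rounded data satisfy A.1($\Gamma$) with these centers and this $r$. On $U$ we have $a_i\le2r$ and $b_i\ge3r$, so rounding changes each score, and hence $H$, by $O(\delta^6)$. A point with residual at most $\delta^6r$ for the rounded data thus has residual $O(\delta^6)$ for the exact data.

Choose the constant $\delta$ so that the error in L.6 is below $0.005$. Rounding the resulting $Y_v$ then solves the problem of L.5. This proves hardness at temperature $\tau$ with $\rho_\tau=\delta^6$.

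*(iii) Hardness when the solver chooses the temperature.* Cover $I$ by finitely many of the intervals $(\tau-\rho_\tau/2,\ \tau+\rho_\tau/2)$. Let $\rho>0$ be rational and at most half the smallest $\rho_\tau$ used. Build one instance for each chosen $\tau$, and place the instances so far apart that no point has a rival in another instance.

Any solution $(\tau',\mu)$ has $\tau'$ in one of the chosen intervals, centered at some $\tau$. By (4), the restriction of $\mu$ to that instance has residual at most $\rho_\tau r$ at temperature $\tau$. By (ii), it solves the circuit. ∎
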